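# Necessary Optimality Conditions without Uniformity for Typical Nonsmooth Minimax Problems

Claude

*Autonomous unpublished manuscript*

Minimax problems are studied whose functions are jointly continuous in the variable and in an index from a compact metric space. For locally Lipschitz functions on $\mathbb R^n$ and a closed constraint set, the necessary condition of Luu and Oettli is proved on the adjacent cone with pointwise upper Dini derivatives, a single multiplier, and no uniformity in the index. It holds for Γ-almost every perturbation by a linear term and a continuous function of the index. The exceptional set need not be meager. For the larger derivatives of Clarke type it is also meager, and the directional condition then extends to the contingent cone and, under local equicontinuity in the index, to separable normed spaces.

**Key words:** *nonsmooth minimax problem, Dini derivative, contingent cone, Lagrange multiplier, Γ-null set.*

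**AMS subject classification:** Primary: 49 K 35; Secondary: 90 C 34, 46 G 05

## 1. Introduction

Let $X$ be a separable normed space, $C\subset X$ a nonempty set, and $(Q,\rho)$ a compact metric space. Let $f_\alpha$ $(\alpha\in Q)$ be real functions on $X$ such that $(\alpha,x)\mapsto f_\alpha(x)$ is continuous. For $p\in X^*$ and $c$ in the space $\mathcal C(Q)$ of continuous functions on $Q$, put $F_\alpha(x):=f_\alpha(x)+\langle p,x\rangle+c(\alpha)$. We study the problems

$$(P_{p,c})\qquad \text{minimize } v(x):=\max_{\alpha\in Q}F_\alpha(x)\quad\text{subject to } x\in C.$$

The active set at $x$ is $Q(x):=\{\alpha\mid F_\alpha(x)=v(x)\}$. It does not depend on $p$.

Luu and Oettli [9, Theorem 2.2] proved that a local minimizer $x_0$ satisfies

$$\sup_{\alpha\in Q(x_0)}\varphi_\alpha(d)\ge0\tag{1.1}$$

for all $d$ in the contingent cone to $C$ at $x_0$. Their main hypotheses are that $\varphi_\alpha(d)$ bounds the difference quotients of $F_\alpha$ in the limit, *uniformly in $\alpha$*, and that it is upper semicontinuous in $\alpha$. Uniformity cannot simply be deleted. Take $Q=[0,1]$, $C=[0,\infty)$, $p=0$, $c=0$ and

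$$f_0(x)=-x,\qquad f_\alpha(x)=-x+\frac{4\alpha x^2}{\alpha^2+x^2}\quad(\alpha>0).\tag{1.2}$$

Since $f_x(x)=x$, the origin is a local minimizer, although $f_\alpha'(0)=-1$ for all $\alpha$.

General rules which avoid uniformity use limits of subgradients taken at neighboring points and indices (see [2, Theorem 2.8.2], [10], [12]). Rules involving only the point $x_0$ are available under further hypotheses, for instance for subsmooth families [14] and for certain countable families [1]. Optimality conditions for generic data are known for smooth problems [7], [13] and semialgebraic problems [4]. For generic variational principles in sup-inf problems see [6].

Our aim is to show that failures such as (1.2) are exceptional, whatever the size of $Q$ and with no smoothness in $\alpha$. The main result, Theorem 3.1, concerns locally Lipschitz functions on $\mathbb R^n$ and closed $C$. For all $(p,c)$ outside a set which is Γ-null in the sense of Lindenstrauss and Preiss [8], it gives (1.1) on the adjacent cone at every local minimizer. Here $\varphi_\alpha$ is the upper Dini derivative of $F_\alpha$, which is the smallest possible bound for the difference quotients. Moreover, one multiplier serves all directions, even when the cone is not convex. As (1.2) shows, some data must be excluded, so for an individually prescribed problem our results do not replace those of [9].

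Section 2 treats derivatives of Clarke type, for which a category argument suffices. In Section 3 we prove the main result. Finally, Section 4 shows that the main result becomes false if "Γ-null" is replaced by "meager".

## 2. Generic Necessary Optimality Conditions

For $x_0\in C$ we use two cones:

(a) the contingent cone $K_C(x_0):=\{d\mid \liminf_{t\downarrow0}\operatorname{dist}(x_0+td,C)/t=0\}$;

(b) the adjacent cone $A_C(x_0):=\{d\mid \lim_{t\downarrow0}\operatorname{dist}(x_0+td,C)/t=0\}$.

They coincide if $C$ is a finite union of closed convex sets, or if $K_C(x_0)$ equals the Clarke tangent cone. For a real function $g$ on $X$ put

$$D^+g(x;d):=\limsup_{t\downarrow0}\frac{g(x+td)-g(x)}t,\qquad g^+(x;d):=\limsup_{z\to x,\ e\to d,\ t\downarrow0}\frac{g(z+te)-g(z)}t .$$

We recall some notions from [8, Section 2]. Let $Y$ be a separable Banach space, and let $T:=[0,1]^{\mathbb N}$ carry the product Lebesgue measure $|\cdot|$. The space $\Gamma(Y)$ consists of the continuous maps $\gamma:T\to Y$ with continuous partial derivatives $D_j\gamma$. It is a Fréchet space under the seminorms $\|\gamma\|_0:=\sup\|\gamma\|$ and $\|\gamma\|_j:=\sup\|D_j\gamma\|$. Maps depending on finitely many coordinates are dense in it.

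A Borel set $N\subset Y$ is *Γ-null* if $|\gamma^{-1}(N)|=0$ for a residual set of $\gamma$. Subsets of such sets are also called Γ-null. These sets form a σ-ideal and have dense complements. In finite dimensions they are the Lebesgue null sets. We shall use the following theorem of [8]:

*Every real Lipschitz function on $Y$ is Gâteaux differentiable outside a Γ-null set.*

A *modulus* for a set $H\subset\mathcal C(Q)$ is a continuous nondecreasing function $\omega$ with $\omega(0)=0$ and $|h(\alpha)-h(\beta)|\le\omega(\rho(\alpha,\beta))$ for all $h\in H$ and $\alpha,\beta\in Q$.

**Assumption 2.1:** *Each point of $C$ has a neighborhood $U$ such that the functions $\alpha\mapsto f_\alpha(x)$, $x\in U\cap C$, have a common modulus.*

By joint continuity this holds automatically if $\dim X<\infty$ or if $C$ is locally compact.

**Theorem 2.2:** *Let Assumption 2.1 hold. There is a meager and Γ-null set $E\subset\mathcal C(Q)$ with the following property. For all $c\notin E$, $p\in X^*$, $x_0\in C$ and $d\in X$, some $\alpha\in Q(x_0)$ satisfies*

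$$v^+(x_0;d)\le F_\alpha^+(x_0;d).\tag{2.1}$$

*In particular, for $c\notin E$ every local minimizer $x_0$ of $(P_{p,c})$ satisfies*

$$\sup_{\alpha\in Q(x_0)}F_\alpha^+(x_0;d)\ge0\quad(\forall d\in K_C(x_0)).\tag{2.2}$$

We need three lemmas. The first uses the category argument familiar from the theorems of Fort [5] and Namioka [11].

**Lemma 2.3:** *There is a dense $G_\delta$ set $G\subset Q$ such that for all $\alpha\in G$ and $x,d\in X$,*

$$\limsup_{\beta\to\alpha,\ z\to x,\ e\to d,\ t\downarrow0}\frac{f_\beta(z+te)-f_\beta(z)}t\le f_\alpha^+(x;d).\tag{2.3}$$

**Proof:** For nonempty $U,W$ in a countable base of $X$ and $k\in\mathbb N$ let

$$\Phi(\beta):=\sup\Big\{\frac{f_\beta(z+te)-f_\beta(z)}t\ \Big|\ z\in U,\ e\in W,\ 0<t<1/k\Big\}.$$

The function $\Phi:Q\to(-\infty,+\infty]$ is lower semicontinuous, so its points of continuity form a dense $G_\delta$ set. Let $G$ be the intersection of these countably many sets. If $\alpha\in G$, $x\in U$ and $d\in W$, then the left side of (2.3) is at most $\Phi(\alpha)$. The infimum of $\Phi(\alpha)$ over all such $U,W,k$ is $f_\alpha^+(x;d)$. □

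**Lemma 2.4:** *Let $Q'\subset Q$ be nonempty and closed, let $H\subset\mathcal C(Q)$ have a modulus, and let $\eta>0$. There is $r>0$ such that every finite $r$-net $S\subset Q'$ of $Q'$ admits $c_1\in\mathcal C(Q)$, $\|c_1\|\le\eta$, with the following property. For each $\beta\in Q'$ there is $\alpha\in S$ with*

$$(h+c_1)(\beta)\le(h+c_1)(\alpha)-\rho(\alpha,\beta)\quad(\forall h\in H).\tag{2.4}$$

**Proof:** Let $\omega$ be the modulus and choose $r$ with $\omega(r)+r\le\eta$. Put $c_1:=-\min\{\eta,\ \omega(\rho(\cdot,S))+\rho(\cdot,S)\}$, and take for $\alpha$ a point of $S$ nearest to $\beta$. □

**Lemma 2.5:** *Let Assumption 2.1 hold. There is a meager and Γ-null set $E\subset\mathcal C(Q)$ such that $Q(x)\subset G$ for all $c\notin E$ and all $x\in C$. Moreover, $\mathbb R^n\times E$ is Γ-null in $\mathbb R^n\times\mathcal C(Q)$.*

**Proof:** We may suppose $G\ne Q$. Write $G$ as a countable intersection of dense open sets $O\ne Q$, and cover $C$ by countably many sets $U$ as in Assumption 2.1. For each pair $(O,U)$ let $E_{O,U}$ be the closed set of all $c$ with

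$$\inf_{x\in U\cap C}\Big[\max_{\alpha\in Q}\big(f_\alpha(x)+c(\alpha)\big)-\max_{\alpha\in Q\setminus O}\big(f_\alpha(x)+c(\alpha)\big)\Big]=0 .$$

Let $E$ be the union of these sets. For $c\notin E$ we have $Q(x)\subset G$ for all $x\in C$.

Let $\mathcal K\subset\mathcal C(Q)$ be compact and $\eta>0$. Apply Lemma 2.4 with $Q'=Q$ to the functions $\alpha\mapsto f_\alpha(x)+c(\alpha)$, where $x\in U\cap C$ and $c\in\mathcal K$. Since $O$ is dense, we can take $S\subset O$. By (2.4), for every function in $\mathcal K+c_1$ the infimum above is at least $\rho(S,Q\setminus O)>0$.

Thus every compact set can be moved off $E_{O,U}$ by an arbitrarily small translation. Hence $E_{O,U}$ is nowhere dense, and the maps $\gamma$ whose range misses it form a dense open set. The latter argument also applies to $\mathbb R^n\times E_{O,U}$. □

**Proof of Theorem 2.2:** Take $E$ from Lemma 2.5. Choose $z_k\to x_0$, $e_k\to d$, $t_k\downarrow0$ realizing $v^+(x_0;d)$, and choose $\alpha_k\in Q(z_k+t_ke_k)$. Then

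$$v(z_k+t_ke_k)-v(z_k)\le F_{\alpha_k}(z_k+t_ke_k)-F_{\alpha_k}(z_k).$$

Along a subsequence $\alpha_k\to\alpha$, and joint continuity gives $\alpha\in Q(x_0)\subset G$. Now (2.3) yields (2.1). At a local minimizer $v^+(x_0;\cdot)\ge0$ on $K_C(x_0)$, which gives (2.2). □

**Examples.** Let Assumption 2.1 hold and let $c\notin E$.

1. Suppose each $f_\alpha$ is continuously differentiable. Then (2.1), together with $v\ge F_\alpha$, gives Danskin's formula [3]
$$v'(x_0;d)=\max_{\alpha\in Q(x_0)}\langle F_\alpha'(x_0),d\rangle$$
at every $x_0\in C$. No continuity of the derivative in $\alpha$ is required.

2. Suppose each $f_\alpha$ is locally Lipschitz. Then $F_\alpha^+$ is Clarke's derivative, and (2.2) is the conclusion of [9, Corollary 2.6]. The uniform limit, the common Lipschitz constant and the semicontinuity of the derivative in $\alpha$ are not needed.

3. For directionally Lipschitzian functions, (2.2) is the conclusion of [9, Corollary 2.9], without the uniformity imposed there.

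## 3. Necessary Conditions in Terms of Dini Derivatives

In this section $X=\mathbb R^n$ and $Y:=\mathbb R^n\times\mathcal C(Q)$, with elements $y=(p,c)$ and norm $\max\{\|p\|,\|c\|\}$.

**Theorem 3.1:** *Let $C\subset\mathbb R^n$ be closed and let each $f_\alpha$ be locally Lipschitz. For all $(p,c)$ outside a Γ-null subset of $Y$, every local minimizer $x_0$ of $(P_{p,c})$ admits a Borel probability measure $\mu$ on $Q(x_0)$ such that $\Lambda:=\int F_\alpha\,d\mu(\alpha)$ satisfies*

$$0\le D^+\Lambda(x_0;d)\le\int D^+F_\alpha(x_0;d)\,d\mu(\alpha)\quad(\forall d\in A_C(x_0)).\tag{3.1}$$

*In particular, for each $d\in A_C(x_0)$ there is $\alpha\in Q(x_0)$ with $D^+F_\alpha(x_0;d)\ge0$.*

The measure $\mu$ will be a derivative of a local value function. By a *patch* we mean a nonempty closed set $Q'\subset Q$, a closed ball $B$ meeting $C$, and a number $L$ such that all $f_\alpha$, $\alpha\in Q'$, are $L$-Lipschitz on the concentric ball of twice the radius. Fix a patch, put $Z:=C\cap B$, and define the Lipschitz function

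$$V(y):=\min_{x\in Z}\max_{\alpha\in Q'}F_\alpha(x).\tag{3.2}$$

Fix also $d\in\mathbb R^n$. For $x\in Z$, a probability measure $\mu$ on $Q'$, and $t>0$ with $t\|d\|$ less than the radius of $B$, put

$$R_t(p,x,\mu):=\langle p,d\rangle+\int\frac{f_\alpha(x+td)-f_\alpha(x)}t\,d\mu(\alpha)+(L+\|p\|)\frac{\operatorname{dist}(x+td,Z)}t .$$

This expression is affine in $\mu$ and jointly continuous in $(t,p,x,\mu)$, measures being given the weak* topology. Furthermore

$$|R_t(p,x,\mu)|\le2(L+\|p\|)\|d\|.\tag{3.3}$$

The next lemma is a form of the classical relation between multipliers and derivatives of the value function (cf. [2, Section 6.5]).

**Lemma 3.2:** *Let $V$ be Gâteaux differentiable at $y=(p,c)$. Then the minimizer $x_y$ in (3.2) is unique, and*

$$V'(y)(p',h)=\langle p',x_y\rangle+\int h\,d\mu_y ,$$

*where $\mu_y$ is a probability measure on the set $A$ of maximizers of $\alpha\mapsto F_\alpha(x_y)$ over $Q'$. If $Q'$ is finite, then*

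$$\liminf_{t\downarrow0}R_t(p,x_y,\mu_y)\ge0.\tag{3.4}$$

**Proof:** Write $V'(y)=(x^*,\mu)$. Let $x$ be any minimizer and $A$ its set of maximizing indices. Using $x$ as a trial point for the data $y+t(p',h)$ and letting $t\downarrow0$, we get

$$\langle p',x^*\rangle+\int h\,d\mu\le\langle p',x\rangle+\max_Ah\quad(\forall (p',h)\in Y).$$

So $x=x^*$, and $\mu$ is a probability measure on $A$.

Let $Q'$ be finite. Then $V$ is a Lipschitz function of finitely many real variables, so it is Fréchet differentiable at $y$. For $x\in Z$ put $z_\alpha:=F_\alpha(x_y)-F_\alpha(x)$, $\alpha\in Q'$. If $z_\alpha$ is added to $c(\alpha)$, the objective at $x$ becomes $V(y)$, so the optimal value does not increase. Hence $\int z_\alpha\,d\mu_y\le o(\|z\|)$. With $\Lambda:=\int F_\alpha\,d\mu_y$ this means

$$\Lambda(x)-\Lambda(x_y)\ge-o(\|x-x_y\|)\quad(x\in Z).$$

Let $x_t\in Z$ be nearest to $x_y+td$. Then $\|x_t-x_y\|\le2t\|d\|$. Since $\Lambda$ is $(L+\|p\|)$-Lipschitz on the doubled ball,

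$$tR_t(p,x_y,\mu_y)\ge\Lambda(x_t)-\Lambda(x_y)\ge-o(t).\qquad\square$$

Let $\mathcal D$ be the set of points of Gâteaux differentiability of $V$, and write $R_t(y):=R_t(p,x_y,\mu_y)$ for $y\in\mathcal D$. Since $V$ is Lipschitz and $Y$ is separable, $\mathcal D$ is a Borel set and $V'$ is weak* Borel measurable on it. Thus $R_t$ is a Borel function on $\mathcal D$.

We now pass from finite to arbitrary index sets. Multipliers need not converge when the data converge. We show that they do converge in the mean along the maps $\gamma$, which preserves (3.4) with an upper limit.

**Proposition 3.3:** *For all $y$ outside a Γ-null set, $y\in\mathcal D$ and $\limsup_{t\downarrow0}R_t(y)\ge0$.*

**Proof:** The set $Y\setminus\mathcal D$ is Γ-null. It therefore suffices to show, for each small $\varepsilon>0$, that

$$N:=\{y\in\mathcal D\mid R_t(y)\le-\varepsilon\ \ \forall t\in(0,\varepsilon)\}$$

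is Γ-null. This set is Borel, because $t$ may be restricted to rational values. Suppose it is not Γ-null.

*Step 1: Localization.* For some $M$, the maps $\gamma$ with

$$\|\gamma\|_0\le M,\qquad|\gamma^{-1}(\mathcal D)|=1\tag{3.5}$$

and $|\gamma^{-1}(N)|>0$ form a nonmeager set. Choose $\theta\in(0,1)$ such that

$$-\varepsilon(1-\theta)+2\theta(L+M)\|d\|\le-\varepsilon/2 .$$

Call $I\subset T$ a *box* if it is obtained by restricting finitely many coordinates to nondegenerate rational intervals. Every set of positive measure has relative measure greater than $1-\theta$ in some box, and there are only countably many boxes. So for some box $I$ the set $\mathcal A$ of all $\gamma$ satisfying (3.5) and $|I\cap\gamma^{-1}(N)|>(1-\theta)|I|$ is nonmeager.

Since $(\gamma,s)\mapsto\gamma(s)$ is continuous, Fubini's theorem shows that $\mathcal A$ is Borel. Hence $\mathcal A$ is residual, and in particular dense, in a nonempty open set $\mathcal U\subset\Gamma(Y)$. By (3.3) and the choice of $\theta$,

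$$\int_IR_t(\gamma(s))\,ds\le-\frac\varepsilon2|I|\qquad(\forall\gamma\in\mathcal A,\ \forall t\in(0,\varepsilon)).\tag{3.6}$$

*Step 2: A map in $\mathcal U$ consisting of finite problems.* Take $\bar\gamma\in\mathcal U$ depending only on the first $m$ coordinates. After enlarging $m$ there is $\eta>0$ such that $\mathcal U$ contains every $\gamma$ with $\|\gamma-\bar\gamma\|_j\le2\eta$ for $0\le j\le m$.

Apply Lemma 2.4 to the functions $\alpha\mapsto f_\alpha(x)+c(\alpha)$, where $x\in Z$ and $(p,c)\in\bar\gamma(T)$. We obtain a finite set $S\subset Q'$ and a function $c_1$. For $\alpha\in S$ choose a Lipschitz function $\chi_\alpha:Q\to[0,1]$ which equals $1$ at $\alpha$ and $0$ on $S\setminus\{\alpha\}$.

Select $n+\#S$ coordinates of $T$ beyond the $m$-th, and name them $u\in[0,1]^n$ and $\sigma_\alpha$ $(\alpha\in S)$. Define

$$\gamma_0(s):=\bar\gamma(s)+\Big(\delta u,\ c_1+\delta\sum_{\alpha\in S}\sigma_\alpha\chi_\alpha\Big).$$

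Here $\delta>0$ is so small that $\gamma_0\in\mathcal U$ and that $\delta\sum\sigma_\alpha\chi_\alpha$ always has Lipschitz constant less than $1$. By (2.4), for the data $\gamma_0(s)$ and any $x\in Z$, all maximizers of $F_\alpha(x)$ over $Q'$ lie in $S$. Thus $V\circ\gamma_0=V_S\circ\gamma_0$, where $V_S$ is defined by (3.2) with $S$ in place of $Q'$.

The function $V_S$ depends only on $(p,c|_S)$. When the other coordinates are fixed, this vector is an invertible affine function of $(u,\sigma)$. By the theorems of Rademacher and Fubini, $V_S$ is differentiable at $\gamma_0(s)$ for almost every $s$. For such $s$, Lemma 3.2 provides a unique minimizer $x(s)$ and a measure $\lambda(s)=\sum_{\alpha\in S}\lambda_\alpha(s)\mathbf e_\alpha$, where $\mathbf e_\alpha$ is the unit mass at $\alpha$. We have

$$D_{\sigma_\alpha}(V\circ\gamma_0)=\delta\lambda_\alpha\quad\text{a.e.}$$

Let $p(s)$ be the first component of $\gamma_0(s)$. By (3.3), (3.4) and Fatou's lemma we can fix $t\in(0,\varepsilon)$ with

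$$\int_IR_t(p(s),x(s),\lambda(s))\,ds>-\frac\varepsilon2|I|.\tag{3.7}$$

*Step 3: Passage to the limit.* Choose $\gamma_k\in\mathcal A$ with $\gamma_k\to\gamma_0$ in $\Gamma(Y)$. For almost every $s$ all the points $\gamma_k(s)$ lie in $\mathcal D$. Let $x_k(s)$ and $\mu_k(s)$ be the corresponding minimizers and measures, and put $\lambda_{k,\alpha}(s):=\int\chi_\alpha\,d\mu_k(s)$.

As $V$ is Lipschitz, the chain rule holds at points of $\mathcal D$. Also $D_{\sigma_\alpha}\gamma_k\to(0,\delta\chi_\alpha)$ uniformly. Therefore

$$\|D_{\sigma_\alpha}(V\circ\gamma_k)-\delta\lambda_{k,\alpha}\|_{L^\infty(T)}\to0 .$$

On the other hand, the functions $V\circ\gamma_k$ are Lipschitz in $\sigma_\alpha$ and converge uniformly to $V\circ\gamma_0$. Integrating first in $\sigma_\alpha$, we see that for every box $J$,

$$\int_JD_{\sigma_\alpha}(V\circ\gamma_k)\,ds\to\int_JD_{\sigma_\alpha}(V\circ\gamma_0)\,ds=\delta\int_J\lambda_\alpha\,ds.$$

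Indicators of boxes span a dense subspace of $L^1(T)$, and $0\le\lambda_{k,\alpha}\le1$. Hence

$$\lambda_{k,\alpha}\to\lambda_\alpha\quad\text{weak* in }L^\infty(T).\tag{3.8}$$

For almost every $s$, compactness of $Z$ and uniqueness of $x(s)$ give $x_k(s)\to x(s)$. The maximizing indices in $Q'$ for $\gamma_k(s)$ at $x_k(s)$ can then accumulate only in $S$. So every weak* cluster point $\nu$ of $(\mu_k(s))$ is carried by $S$, that is, $\nu=\sum_{\alpha\in S}(\int\chi_\alpha\,d\nu)\,\mathbf e_\alpha$. Since $R_t$ is continuous and is affine in the measure, it follows that

$$R_t(\gamma_k(s))-\sum_{\alpha\in S}\lambda_{k,\alpha}(s)\,R_t(p(s),x(s),\mathbf e_\alpha)\to0\quad\text{a.e.}$$

Bounded convergence and (3.8) now yield

$$\int_IR_t(\gamma_k(s))\,ds\to\int_IR_t(p(s),x(s),\lambda(s))\,ds .$$

This is incompatible with (3.6) and (3.7). □

**Proof of Theorem 3.1:** Consider the countably many patches in which $Q'$ is the closure of a finite union of sets from a fixed countable base of $Q$, the ball $B$ has rational center and radius, and $L\in\mathbb N$. Discard the exceptional sets of Proposition 3.3 for all these patches and all $d\in\mathbb Q^n$. Discard also the set $\mathbb R^n\times E$ of Lemma 2.5. Let $y=(p,c)$ be any remaining point, and let $x_0$ be a local minimizer of $(P_{p,c})$.

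We have $Q(x_0)\subset G$, and each $f_\alpha^+(x_0;\cdot)$ is finite. Apply (2.3) for all $\alpha\in Q(x_0)$ and all unit vectors $d$. Since $Q(x_0)$ and the unit sphere are compact, the functions $f_\beta$ with $\beta$ near $Q(x_0)$ have a common Lipschitz constant near $x_0$.

Consequently one of our patches has $Q(x_0)\subset\operatorname{int}Q'$ and $x_0\in\operatorname{int}B$. We can take $B$ so small that $Q(x)\subset Q'$ for $x\in B$ and that $x_0$ minimizes $v$ over $C\cap B$. By Lemma 3.2, $x_0=x_y$, and $\mu:=\mu_y$ is carried by $Q(x_0)$.

The inequality $\limsup_{t\downarrow0}R_t(y)\ge0$ holds for rational $d$. It extends to all $d$, because $R_t$ is Lipschitz in $d$ uniformly in $t$. For $d\in A_C(x_0)$ the distance term in $R_t$ tends to zero, so $D^+\Lambda(x_0;d)\ge0$. The second inequality in (3.1) follows from Fatou's lemma, the difference quotients being uniformly bounded. □

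**Corollary 3.4:** *Let the hypotheses of Theorem 3.1 hold, let $(p,c)$ lie outside the exceptional set constructed above, and let $x_0$ be a local minimizer. If $f_\alpha$ is differentiable at $x_0$ for each $\alpha\in Q(x_0)$, then there are $\alpha_0,\dots,\alpha_n\in Q(x_0)$ and $\lambda_i\ge0$ with $\sum\lambda_i=1$ such that*

$$\Big\langle\sum_{i=0}^n\lambda_i\nabla F_{\alpha_i}(x_0),\,d\Big\rangle\ge0\quad(\forall d\in\operatorname{cl}\operatorname{co}A_C(x_0)).$$

**Proof:** By (3.1), the vector $\int\nabla F_\alpha(x_0)\,d\mu$ is nonnegative as a functional on $A_C(x_0)$, and hence on its closed convex hull. In $\mathbb R^n$ such an integral lies in the convex hull of the values of the integrand. Apply Carathéodory's theorem. □

**Remark 3.5:** The dual condition [9, Theorem 3.1] treats one convex subcone at a time, and under its hypotheses a common multiplier may not exist. Let $C\subset\mathbb R^2$ be the union of the two nonnegative half-axes, $F_1(\xi,\zeta)=\xi-2\zeta$ and $F_2(\xi,\zeta)=\zeta-2\xi$. The origin is a minimizer, but $\lambda F_1+(1-\lambda)F_2\ge0$ on $C$ would require $2/3\le\lambda\le1/3$.

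## 4. A Problem with a Nonmeager Exceptional Set

**Theorem 4.1:** *There are a compact metric space $Q$, a jointly continuous family of equi-Lipschitz functions $f_\alpha$ on $X=C=\mathbb R^2$, and an open ball $P\subset\mathbb R^2$ about the origin with the following property. For all $(p,c)$ in a dense $G_\delta$ subset of $P\times\mathcal C(Q)$, the problem $(P_{p,c})$ has a global minimizer $x_0$ with exactly one active index $\alpha$, and*

$$D^+F_\alpha(x_0;d)\le-1/2\quad\text{for }d=(1,0).$$

**Proof:** Write $x=(\xi,\zeta)$ and $e=(0,1)$. Call $x$ a *descent point* of a function $g$ if $g(x+td)\le g(x)-t$ for all $t>0$. Let $\mathcal F$ be the set of functions on $\mathbb R^2$ which are $7$-Lipschitz in each variable and satisfy

$$g(x-se)\le g(x)-s\quad\text{for all small }s>0\tag{4.1}$$

whenever $x$ is not a descent point. The set $\mathcal F$ is invariant under translations and addition of constants. Let $Q:=\{g\in\mathcal F\mid g(0)=0\}$, with the topology of locally uniform convergence, and put $f_g:=g$.

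*Step 1: Compactness.* Failure to be a descent point is an open condition on the pair $(g,x)$. Suppose $x$ is not a descent point of a continuous function $g$. Then there is $s_0>0$ such that, for all $g'\in Q$ near $g$, the segment from $x$ to $x-s_0e$ contains no descent point of $g'$. By (4.1) and continuity, $s\mapsto g'(x-se)+s$ is nonincreasing on $[0,s_0]$. Thus

$$g'(x-se)\le g'(x)-s\quad(0\le s\le s_0,\ g'\in Q\text{ near }g).\tag{4.2}$$

It follows that $Q$ is closed. By the Arzelà–Ascoli theorem it is compact, and it is metrizable.

The functions $\ell_1:=3\xi+2\zeta$, $\ell_2:=-2\xi-2\zeta$ and $\ell_3:=-2\xi+2\zeta$ belong to $Q$. They span the dual of $\mathbb R^2$ and satisfy $4\ell_1+5\ell_2+\ell_3=0$. Hence $\max_i\ell_i(x)\ge\kappa\|x\|$ for some $\kappa\in(0,1)$.

Put $P:=\{p\mid\|p\|<\kappa/2\}$. For $p\in P$ we have $v(x)\ge\kappa\|x\|/2-\|c\|$, so global minimizers exist and are locally bounded in $(p,c)$. The set $A(p,c)$ of indices active at some global minimizer is therefore nonempty, compact, and upper semicontinuous in $(p,c)$. Consequently

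$$O_\varepsilon:=\{(p,c)\in P\times\mathcal C(Q)\mid\operatorname{diam}A(p,c)<\varepsilon\}$$

is open.

*Step 2: Every minimizer $x_0$ is a descent point of some active $g$.* Otherwise, by compactness, (4.2) holds at $x_0$ on a neighborhood of $Q(x_0)$. For small $s$ this neighborhood contains $Q(x_0-se)$. Then $v(x_0-se)\le v(x_0)-s+\|p\|s<v(x_0)$, which is impossible.

On $\bigcap_kO_{1/k}$ the active index is unique, so there the assertion of the theorem holds. It remains to prove that each $O_\varepsilon$ is dense.

*Step 3: A local modification.* Let $x_0$ be a descent point of $g\in\mathcal F$. We construct $h_1,h_2,h_3\in\mathcal F$, as close to $g$ as we please in the supremum norm, with

$$h_i(x)=g(x_0)+\ell_i(x-x_0)\quad\text{near }x_0.\tag{4.3}$$

Translate so that $x_0=0$. For $r>0$ put $b(s):=\max\{-r,\min\{s,r\}\}$, $a(s):=s-b(s)$, $\pi x:=(a(\xi),a(\zeta))$, and

$$h_3(x):=g(\pi x)-2b(\xi)+2b(\zeta).$$

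On $\Sigma:=[-r,r]^2$ we have $\pi x=0$ and $h_3=g(0)+\ell_3$. Let $w(x):=\max\{0,\,r/2-|\xi|-|\zeta|\}$. Let $\psi_1(x)$ and $\psi_2(x)$ be the points of $[-w(x),w(x)]$ nearest to $5\xi$ and to $-4\zeta$, respectively. Put $h_i:=h_3+\psi_i$ for $i=1,2$.

Then (4.3) holds, $|h_i-g|\le19r$, and each $h_i$ is $7$-Lipschitz in each variable. Moreover, $\psi_1$ is $1$-Lipschitz in $\zeta$, and $\psi_2$ is $1$-Lipschitz in $\xi$. To show that $h_i\in\mathcal F$ we distinguish two cases.

Suppose $\pi x$ is not a descent point of $g$. Then $x\notin\Sigma$, so $h_i=h_3$ near $x$. By (4.1) for $g$ at $\pi x$, for small $s>0$,

$$h_3(x-se)-h_3(x)\le-\big(a(\zeta)-a(\zeta-s)\big)-2\big(b(\zeta)-b(\zeta-s)\big)\le-s.$$

Suppose $\pi x$ is a descent point of $g$. For $t>0$ put $\Delta:=b(\xi+t)-b(\xi)\ge0$. Then

$$h_3(x+td)-h_3(x)\le-t-\Delta,\qquad\psi_2(x+td)-\psi_2(x)\le\Delta .$$

So $x$ is a descent point of $h_2$ and $h_3$. If $x\notin\operatorname{int}\Sigma$, then $\psi_1(x)=0$, and $\psi_1(x+td)\ne0$ forces $\Delta\ge r/2\ge\psi_1(x+td)$. In this case $x$ is also a descent point of $h_1$. If $x\in\operatorname{int}\Sigma$, then $h_1(x-se)-h_1(x)\le-2s+s$ for small $s$, which is (4.1).

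*Step 4: Density.* Let $(p,c)\in P\times\mathcal C(Q)$. The optimal value is concave in $p$, and at its points of differentiability the global minimizer is unique. After an arbitrarily small change of $p$ we may thus assume that there is a unique global minimizer $x_0$. Choose $g\in Q(x_0)$ by Step 2, and put $m:=g(x_0)+c(g)$.

Let $W$ be a neighborhood of $g$ in $Q$ with diameter less than $\varepsilon$. Let $\vartheta:Q\to[0,1]$ be continuous, equal to $1$ near $g$, and zero outside $W$. For $\eta>0$ define

$$\tilde c(g'):=c(g')+\vartheta(g')\big(m+\eta-g'(x_0)-c(g')\big).$$

Then $\tilde c\ge c$, and $\|\tilde c-c\|$ is arbitrarily small if $W$ and $\eta$ are small. The objective $\tilde v$ of $(P_{p,\tilde c})$ satisfies $\tilde v\ge v$ and $\tilde v(x_0)=v(x_0)+\eta$. All its active indices at $x_0$ lie in $W$.

Choose the $h_i$ of Step 3 so close to $g$ that $\vartheta=1$ at the indices $h_i-h_i(0)\in Q$. By (4.3), on a neighborhood of $x_0$ independent of $\eta$,

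$$\tilde v(x)\ge\tilde v(x_0)+\max_i\ell_i(x-x_0)+\langle p,x-x_0\rangle\ge\tilde v(x_0)+\frac\kappa2\|x-x_0\|.$$

Outside this neighborhood $\tilde v\ge v>v(x_0)+\eta$ if $\eta$ is small, because $v$ is coercive and $x_0$ is its only global minimizer. So $x_0$ is the only global minimizer of $\tilde v$, and $(p,\tilde c)\in O_\varepsilon$. □

**Remark 4.2:** By the Kuratowski–Ulam theorem there is a fixed $p$ for which the conclusion of Theorem 4.1 holds for a residual set of $c$. Hence $F_\alpha^+$ cannot be replaced by $D^+F_\alpha$ in Theorem 2.2. For these data $v$ does not agree near $x_0$ with the maximum of any finite subfamily, since it would then decrease along $d$. So Theorem 2.2 applies to problems which admit no local reduction to finitely many functions.
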